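# The Shape of Discretion under Overlapping Vertical Reservations: A Complete Menu for Informed Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** India's Supreme Court upheld the exclusion of backward classes from the reservation for the poor. Sönmez and Ünver showed that the exclusion can be lifted, that the Court's mandates then no longer determine who is admitted, and that three rules are natural candidates. I describe everything the mandates permit, for any pattern of overlap and any number of institutions, in the absence of horizontal reservations.

In an oversubscribed continuum market satisfying a full-support condition, the set of lawful outcomes is homeomorphic to a polytope, the zonotope of the overlap graph. Sequential processing gives exactly its vertices. For India the polytope is a cube with three dimensions per institution.

In every finite market, the set of applicants admitted by any lawful matching is also the set admitted by a strategy-proof mechanism in which categories take evenly spaced turns and only their starting times are adjusted. Suppose that $N$ applicants are drawn i.i.d. for at most $N$ positions, with fixed numbers of institutions and categories. For any objective that depends on who is admitted, and that no single applicant moves by more than one unit, one such mechanism fixed in advance comes within $O(\sqrt{N\log N})$, in expectation, of the best lawful matching chosen in hindsight.

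> *Discretion, like the hole in a doughnut, does not exist except as an area left open by a surrounding belt of restriction.* – Ronald Dworkin (1977)

## 1. Introduction

Since 2019, India has reserved up to ten percent of public jobs and college seats for the Economically Weaker Sections (EWS). The Scheduled Castes (SC), Scheduled Tribes (ST) and Other Backward Classes (OBC) have *vertical reservations* (VR) of their own, and their poor members may not use the new positions. The Supreme Court upheld this exclusion by three votes to two in *Janhit Abhiyan (2022)*. The majority called it inevitable.

Sönmez and Ünver (2024) showed that it is not. They also showed what lifting it involves. As long as nobody belongs to two protected categories, the mandates of *Indra Sawhney (1992)* determine who receives an institution's positions. Once a poor SC applicant qualifies under both SC and EWS, someone must decide which quota she is counted against. That decision settles whether the last position goes to another SC applicant or to a poor applicant from a forward class.

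Sönmez and Ünver propose three rules for a single institution. *EWS-last* disturbs the present system least, *EWS-first* expresses the Dissenting Opinion, and *meritorious Over-and-Above* selects the highest-scoring group.

### 1.1. What Should a Neutral Adviser Present?

The lesson they draw is that a designer should practice *informed neutrality* (Li, 2017) among reasonable principles. But an adviser who lists three rules has already discarded all the others. To know whether a list is neutral, one must know everything the law permits.

The known descriptions use a separate tie-breaker for each applicant (Pathak et al., 2024), or a separate weight for each applicant–category pair, or an arbitrary ordering of the individual positions (Banerjee, Eichhorn and Kempe, 2023). These families grow exponentially with the market. They do not tell a court how many independent decisions it has left open, or whether a simple rule announced in advance can carry them out.

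### 1.2. Three Results

The first result gives the shape of the discretion. Join two categories of an institution by an edge when they share applicants. In a continuum market that is oversubscribed and satisfies a full-support condition, the set of lawful outcomes is homeomorphic to the zonotope of this graph (Theorem 1). Principles of precedence cut out its faces, and sequential processing gives its vertices. With the exclusion, India's zonotope is a point. Without it, the zonotope for $n$ institutions is a cube of dimension $3n$, with EWS-first and EWS-last at opposite corners.

The second result is exact and holds in every finite market. Let the categories fill their positions by taking turns. Fix, once and for all, a generic spacing between the turns of each category, and let the designer choose only when each category starts. These *sliding rosters* reproduce the admitted set of every lawful matching (Theorem 2). Under a common merit list, they also reproduce who goes where. For a fixed number of categories, each institution has only polynomially many sliding rosters.

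The starting times in Theorem 2 depend on the applicants. The third result removes this dependence at a small cost. With i.i.d. applicants, a sliding roster mechanism fixed beforehand does almost as well as the best lawful matching chosen afterwards, for any objective over the admitted set on which one applicant has bounded influence (Theorem 3).

### 1.3. Organization of the Rest of the Paper

Section 2 sets up the model. Section 3 states the theorems and ends with related literature. Section 4 returns to the judgment, and Section 5 concludes. All proofs are in the appendices.

## 2. Model and Preliminary Analysis

### 2.1. Vertical Reservations

There is a set $\mathcal S$ of $n$ institutions, a set $\mathcal R$ of $k\ge2$ VR-protected categories, and an open category $o$. A **position type** is a pair $p=(s,v)$ in $P=\mathcal S\times(\mathcal R\cup\{o\})$. It has capacity $q_p$.

An applicant's **type** $\theta=(\succ,\rho,\sigma)$ consists of a strict ranking $\succ$ of the institutions she finds acceptable, her memberships $\rho\subseteq\mathcal R$, and her merit scores $\sigma\in[0,1]^{\mathcal S}$. She is **eligible** for $(s,v)$ if $s$ is acceptable and $v\in\rho\cup\{o\}$. There is a **common merit list** if each applicant has the same score at all institutions.

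A **finite market** has integer capacities and finitely many applicants, whose scores at each institution are distinct. A **matching** gives each applicant either $\emptyset$ or a position type for which she is eligible, within capacities. Its **outcome** records only the institution, if any, that each applicant receives.

A **continuum market** has positive capacities and a finite measure $\eta$ on types, under which each score is atomless. A matching may then split identical applicants, so it assigns a lottery to each type, measurably. A type *holds* whatever it receives with positive probability, and null sets are ignored. The distance between two outcomes is the mass of applicants on which they differ.

### 2.2. Solution Concepts and Primary Axioms

An applicant **claims** $p$ over $x\in P\cup\{\emptyset\}$ if she is eligible for $p$ and one of the following holds:

1. $x=\emptyset$;
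2. she prefers the institution of $p$ to that of $x$;
3. $p=(s,o)$ and $x=(s,c)$ for some $c\in\mathcal R$.

Claims form a weak order on her eligible position types. Its only ties are between protected categories of the same institution.

**Definition 1.** A matching is **lawful** if, whenever an applicant claims $p$ over what she holds, $p$ is full and every holder of $p$ outscores her at that institution.

For one institution, this is the conjunction of *non-wastefulness*, *no justified envy* and *compliance with VR protections*, the axioms by which Sönmez and Yenmez (2022) formalize *Indra Sawhney (1992)*.

Given **cutoffs** $t\in[0,1]^P$, an applicant **clears** $p=(s,v)$ if she is eligible for it and $\sigma_s\ge t_p$. Her **demand set** $B(\theta,t)$ consists of the cleared position types that are highest in her order of claims. The cutoffs **support** a matching if

1. each applicant is placed in her demand set, and is unassigned when that set is empty, and
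2. $t_p=0$ whenever $p$ is not full.

Let $L$ be the set of cutoff vectors that support some matching. A demand set lies within one institution, so the cutoffs determine the outcome.

**Lemma 1.** *In a continuum market, a matching is lawful if and only if some cutoffs support it.*

### 2.3. Sequential Rules and Rosters

Consider a finite market. A **roster** for institution $s$ is a sequence in which each $c\in\mathcal R$ occurs $q_{s,c}$ times. Its entries are called **turns**. The institution fills its open positions by merit and then goes down the roster. Each turn takes the highest-scoring remaining member of its category, if there is one. The *sequential* rules, which include EWS-first and EWS-last, are the rosters in which the turns of each category are consecutive.

Given a roster for each institution, the **roster mechanism** treats every open position and every turn as a separate unit. Units rank eligible applicants by score. Applicants rank the units for which they are eligible first by institution and then in processing order. The mechanism runs applicant-proposing deferred acceptance. With one institution, this is the procedure just described.

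**Lemma 2.** *Every roster mechanism selects lawful matchings and is strategy-proof: no applicant gains by misreporting her ranking of institutions.*

Sequential rules can miss almost all lawful outcomes.

**Example 1.** One institution has no open positions, $a$ positions for each of $k-1$ caste categories, and $(k-1)a$ positions for EWS. At the top of the merit list are $a$ poor members of each caste category. Next come $a$ non-poor members of each, and last come $(k-1)a$ poor forward-class applicants.

Choose any numbers $b_c\in\{0,\dots,a\}$. Count $b_c$ poor members of category $c$ against EWS and the others against $c$, and fill the remaining positions by merit. The result is lawful and admits $b_c$ non-poor members of $c$. This gives $(a+1)^{k-1}$ lawful outcomes.

Sequential rules reach only the $2^{k-1}$ outcomes with every $b_c\in\{0,a\}$. EWS-last sets every $b_c=0$. EWS-first and meritorious Over-and-Above both set every $b_c=a$.

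## 3. The Lawful Outcomes and How to Reach Them

### 3.1. The Shape of Discretion

Fix a continuum market. Its **overlap graph** $G$ has vertex set $P$, and joins two position types when they are tied in the claims of a positive mass of applicants. The **zonotope** of $G$ is the Minkowski sum of segments
$$Z(G)=\sum_{\{p,p'\}\text{ an edge of }G}[\mathbf e_p,\mathbf e_{p'}]\ \subset\ \mathbb R^P,$$
where $\mathbf e_p$ is a unit vector. Its dimension is $|P|$ minus the number of components of $G$. It is an affine cube when $G$ is a forest, and a permutohedron when $G$ is complete.

Call an applicant **local at $s$** if she finds only $s$ acceptable.

**Definition 2.** The market is **oversubscribed** if every lawful matching fills every position type. It is **rich** if, for each $s$, the applicants local at $s$ with memberships exactly $\rho$ have positive mass in every nonempty open interval of scores at $s$, whenever $|\rho|\le1$ or $\rho=\{c,d\}$ with $(s,c)$ and $(s,d)$ adjacent.

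The market is oversubscribed if, for instance, the members of each category who rank $s$ first are at least as numerous as the positions at $s$, for every $s$. Any market becomes rich after adding an arbitrarily small mass of local applicants. Both conditions allow a common merit list.

**Definition 3.** In a matching supported by $t$, a set $U\subseteq P$ **has precedence** if every applicant whose demand set meets $U$ is placed in $U$. The matching is **sequential** if, for some linear order on $P$, every initial segment has precedence.

In a sequential matching, each applicant is counted against the first category in her demand set. This is what processing the categories one after another does.

**Theorem 1.** *In a rich and oversubscribed continuum market, there is a homeomorphism $z\mapsto t(z)$ from $Z(G)$ onto $L$ with the following properties.*

1. *The map from $z$ to the outcome determined by $t(z)$ is a homeomorphism from $Z(G)$ onto the set of lawful outcomes.*
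2. *A set $U$ has precedence in a matching supported by $t(z)$ if and only if $z$ maximizes $\sum_{p\in U}z_p$ over $Z(G)$.*
3. *The outcomes of sequential matchings correspond exactly to the vertices of $Z(G)$. Their number is the number of acyclic orientations of $G$.*
4. *Of any two distinct lawful outcomes, each is strictly preferred by a positive mass of applicants.*

Within this class of markets, preferences, scores and capacities affect where the lawful outcomes lie. Their dimension and face structure depend only on which categories overlap. By part 4, the Pareto criterion removes none of them, so every dimension is a distributional decision.

The proof attaches to each $z$ a lottery over linear orders of $P$. The **$z$-lottery mechanism** draws an order independently for each applicant, uses it to break the ties in her claims, and runs deferred acceptance. It is lawful and strategy-proof for every draw. The next result connects the zonotope to finite markets. The cutoff of $p$ in a finite matching is the lowest score of a holder if $p$ is full, and $0$ otherwise.

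**Proposition 1.** *Let $(\eta,q)$ be rich and oversubscribed, with $\eta$ a probability measure. Form markets from the first $N$ terms of an i.i.d. sequence drawn from $\eta$, with capacities $q^N$ such that $q^N/N\to q$. For each $z$, the cutoffs of the $z$-lottery mechanism converge almost surely to $t(z)$. The set of cutoffs of all lawful matchings converges almost surely to $L$ in Hausdorff distance.*

**Remark 1.** Theorem 1 also holds when claims are arbitrary weak orders, scores are specific to position types, and an outcome records each applicant's indifference class. This is the model of Azevedo and Leshno (2016) with indifferent students. In place of Definition 2, assume that each position type is acceptable to a mass exceeding total capacity, and that scores have full support on $[0,1]^P$ conditional on each weak order of positive mass.

### 3.2. The Case for Sliding Rosters

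Now fix integer capacities. A **pattern** for an institution gives each category $c$ a list of real numbers $g_c(1)<\dots<g_c(q_c)$, where the institution's index is suppressed. The pattern is **generic** if
$$\sum_{r=1}^{\ell}\big(g_{c_r}(j_r)-g_{c_r}(j'_r)\big)\ne0$$
for all distinct categories $c_1,\dots,c_\ell$ and all indices $j_r\ne j'_r$. The evenly spaced pattern $g_c(j)=j\beta_c$ is generic for all positive $\beta$ outside finitely many hyperplanes.

**Definition 4.** Choose a shift $x_c\in\mathbb R$ for each category, and schedule its $j$th turn at time $x_c+g_c(j)$. If no two times coincide, the turns in chronological order form a **sliding roster** for the pattern.

Widely separated shifts give the sequential rules. Shifts that are closer together interleave the categories.

**Theorem 2.** *Fix capacities and a generic pattern for each institution. For every finite market and every lawful matching $\mu$, there are sliding rosters whose mechanism admits exactly the applicants admitted by $\mu$, each to an institution she likes at least as much.*

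*The mechanism has the same outcome as $\mu$ if there is one institution, if there is a common merit list, or if no lawful matching Pareto dominates $\mu$.*

The theorem places no restriction on overlaps and allows vacancies. It does not promise to reproduce the category against which each recipient is counted. The proof depends on the freedom to change these labels.

Let $Q\ge1$ be the largest number of protected positions at an institution. The sliding rosters of one institution correspond to the regions cut out by at most $\binom Q2$ hyperplanes in the $(k-1)$-dimensional space of relative shifts. Their number is therefore at most
$$\Big(\tbinom Q2+1\Big)^{k-1}\le Q^{2(k-1)}.\tag{1}$$
With the capacities of Example 1, any menu of deterministic rules that reaches all lawful outcomes needs more than $(Q/(2k-2))^{k-1}$ entries. So for fixed $k$, the exponent in (1) is within a factor of two of the best possible.

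### 3.3. The Case for Announcing the Roster in Advance

Suppose that $N$ applicants are drawn independently from a distribution with atomless scores. An applicant's **record** consists of her type and the institution, if any, that she receives. An **objective** is a measurable function $W$ of the $N$ records that changes by at most one when one record changes. Examples are the number of admitted members of a group, the smallest such number across several groups, and the total score of the admitted.

**Theorem 3.** *Fix capacities and a generic pattern for each institution. Suppose that either*

1. *$W$ depends only on the applicants' types and on who is admitted, in which case let $b=3$, or*
2. *there is a common merit list, in which case let $b=2n(k+1)+1$.*

*Then there is a sliding roster mechanism $\varphi$, which depends on $W$ and the distribution but not on the draw, such that*
$$\mathbb E\,W(\varphi)\ \ge\ \mathbb E\Big[\max_{\mu\text{ lawful}}W(\mu)\Big]-b\sqrt{n(k-1)\,N\ln Q}.$$

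The benchmark is a planner who sees all true types, faces no incentive constraints, and chooses among all lawful matchings. With $n$ and $k$ fixed and $Q\le N$, her advantage per applicant vanishes as $N$ grows, uniformly over distributions. Neither richness nor oversubscription is needed.

### 3.4. Related Literature

The question comes from Sönmez and Ünver (2024). For one institution, Pathak et al. (2024) characterize non-wasteful, priority-respecting allocations through cutoffs and through applicant-specific tie-breaking. Lemma 1 is the continuum form of their cutoff characterization. Azevedo and Leshno (2016) prove uniqueness and convergence of cutoffs under strict preferences, which corresponds to an overlap graph without edges. I adapt their arguments for each fixed lottery.

Sharing an applicant equally among categories is the idea of Delacrétaz (2021). Agrawal, Zadimoghaddam and Mirrokni (2018) use weighted shares to build fractional matchings. Lemma 3 below is a version of Birch's (1963) theorem, or of the moment-map homeomorphism of toric geometry (Fulton, 1993, Section 4.2). Theorem 1 combines that lemma with uniqueness of cutoffs to identify the whole set of lawful outcomes.

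The result closest to Theorem 2 is due to Banerjee, Eichhorn and Kempe (2023). For one institution, they obtain the admitted set of every Pareto efficient, priority-respecting allocation from some unrestricted order of turns. I borrow their removal of trading cycles among categories, as well as the rounding of Shmoys and Tardos (1993). What is new is that the spacing of turns can be fixed before the applicants are known. This makes the menu polynomial, and the proof of Theorem 3 relies on that.

Roster mechanisms are instances of the slot-specific priorities of Kominers and Sönmez (2016). Dur et al. (2018) established the importance of processing order and considered alternating orders. Recently, Doğan, Imamura and Yenmez (2026) characterized mechanisms based on a given order of reserve classes, and Noda and Yago (2026) studied the effects of reversing two blocks of positions. These papers analyze particular orders rather than the set of outcomes between them.

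## 4. Implications for *Janhit Abhiyan (2022)*

Throughout this section, the market is a rich and oversubscribed continuum.

### 4.1. What Principles of Mobility Can Settle

Under the exclusion, $G$ has no edges and the lawful outcome is unique. Lifting it joins EWS to SC, ST and OBC at every institution, so $Z(G)$ becomes a cube of dimension $3n$. Each coordinate has a direct meaning. Among the applicants whose demand set consists of EWS and a given caste category at a given institution, it is the fraction counted against EWS. By Theorem 1, these $3n$ fractions can be chosen freely, and together they determine the outcome.

The dissenting justices argued for mobility from the caste categories to EWS. For one category at one institution, this principle sets one coordinate to $1$. Imposed everywhere, it selects the EWS-first vertex, and the opposite principle selects the EWS-last vertex.

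Every requirement of precedence selects a face, and an intersection of faces is a face. A court that settles the outcome by such requirements alone must therefore arrive at a vertex. Any outcome between the vertices needs a different kind of instruction.

### 4.2. Balancing the Categories

One such instruction is to name a measure of advantage, such as the admission rate of a category's members, and to count shared applicants against the category that is better off. The instruction is circular, because the measure depends on the outcome. It can nevertheless always be followed.

**Corollary 1.** *In a rich and oversubscribed continuum market, let $\alpha:L\to\mathbb R^P$ be continuous. There is a lawful matching, supported by some $t$, in which every admitted applicant holds an element of her demand set with the largest value of $\alpha_p(t)$.*

Thus any two overlapping categories are either equally well off, or the worse-off one spends no position on an applicant who demands both.

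## 5. Epilogue: Informed Neutrality with a Complete Menu

An adviser who offers sliding rosters excludes no lawful set of recipients. Every entry on this menu is lawful and strategy-proof, and choosing one means setting $k-1$ numbers per institution.

The results have two limits. They do not cover horizontal reservations. Also, the proof of Theorem 2 uses a fixed point, and I do not know how to find the shifts in time polynomial in $k$.

# Appendices

## A. Technical Preliminaries for the Proofs

For $z\in\mathbb R^P$, write $z(U)=\sum_{p\in U}z_p$. Besides textbook results, I use the following.

**Deferred acceptance** (Roth and Sotomayor, 1990, Chapters 2 and 4). In a one-to-one market with strict rankings, applicant-proposing deferred acceptance is strategy-proof for applicants. It yields a stable matching that every applicant weakly prefers to any other stable matching. All stable matchings match the same applicants. Under deferred acceptance, deleting an applicant makes every other applicant weakly better off and every unit weakly worse off.

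**Bounded differences** (McDiarmid, 1989). If $Y$ is a function of $N$ independent variables and changes by at most $b$ when one of them changes, then $\mathbb E\,e^{\gamma(Y-\mathbb EY)}\le e^{\gamma^2Nb^2/8}$ for all $\gamma>0$.

**Zonotopes** (Greene and Zaslavsky, 1983). The vertices of $Z(G)$ are in bijection with the acyclic orientations of $G$.

### A.1. Lotteries over Orders

For $y\in\mathbb R^P$, let $\lambda_y$ be the lottery over linear orders that draws the elements of $P$ without replacement, with probabilities proportional to $e^{y_p}$. Under $\lambda_y$, the first element of a set $T$ is $p\in T$ with probability $e^{y_p}/\sum_{p'\in T}e^{y_{p'}}$.

Let $\mathcal K$ be the family of nonempty cliques of $G$. Each lottery over orders induces $\pi=(\pi_T)_{T\in\mathcal K}$, where $\pi_T\in\mathbb R^P$ is the distribution of the first element of $T$. Write $\pi^y$ for the system induced by $\lambda_y$, and let $X$ be the closure of $\{\pi^y:y\in\mathbb R^P\}$. Then $X$ is compact. The set of lotteries is compact too, so every $\pi\in X$ is induced by some lottery.

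Let $\Delta_T$ be the convex hull of $\{\mathbf e_p:p\in T\}$.

**Lemma 3.** *Let $m\in\mathbb R_+^{\mathcal K}$ be positive on the edges of $G$. Then $\Phi_m(\pi)=\sum_Tm_T\pi_T$ is a homeomorphism from $X$ onto $\sum_Tm_T\Delta_T$.*

*Proof.* The map is continuous and $X$ is compact, so it suffices to show that it is a bijection.

*Onto.* Let $z\in\sum_Tm_T\Delta_T$, and put
$$\Psi(y)=\sum_Tm_T\ln\sum_{p\in T}e^{y_p}-z\cdot y.$$
Since $z\cdot y\le\sum_Tm_T\max_{p\in T}y_p$, we have $\Psi\ge0$. Hence $\Psi(y)+\varepsilon\|y\|^2/2$ has a minimizer $y_\varepsilon$ for each $\varepsilon>0$. It satisfies $\varepsilon\|y_\varepsilon\|^2\le2\Psi(0)$, so $\varepsilon y_\varepsilon\to0$ as $\varepsilon\to0$. The first-order condition is $\Phi_m(\pi^{y_\varepsilon})=z-\varepsilon y_\varepsilon$. Any limit point of $\pi^{y_\varepsilon}$ is therefore a preimage of $z$.

*One-to-one.* Let $\pi=\lim\pi^{y_r}$ and $\pi'=\lim\pi^{y'_r}$ have the same image. Along a subsequence, one linear order of $P$ sorts the coordinates of every $y'_r-y_r$ in weakly decreasing order. Let $U$ be an initial segment of that order. In passing from $y_r$ to $y'_r$, each weight in $U$ is multiplied by at least as much as each weight outside $U$. Taking limits gives $\pi'_T(U)\ge\pi_T(U)$ for all $T$.

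The images agree, so equality holds whenever $m_T>0$. This is true for every initial segment, and hence $\pi_T=\pi'_T$ for every edge $T$. Finally, the edges determine the rest. For $p\in T$, the identity
$$\pi_T(p)=\Big(1+\sum_{p'\in T\setminus\{p\}}\big(\pi_{\{p,p'\}}(p)^{-1}-1\big)\Big)^{-1}$$
holds for every $\pi^y$. It extends to $X$ by continuity, with $0^{-1}=\infty$ and $\infty^{-1}=0$. ∎

### A.2. A Property of Turn-Taking

The next lemma is the core of Theorem 2. It allows each category to have its own ranking.

**Lemma 4.** *Let each category $c$ have a capacity $q_c$ and a finite ordered list of applicants, and fix a generic pattern. Let $A$ be the disjoint union of sets $A_c$, where $A_c$ consists of at most $q_c$ applicants on the list of $c$. Suppose that whenever an applicant on the list of $c$ is outside $A$, we have $|A_c|=q_c$ and she is listed below all of $A_c$.*

*Then there is a sliding roster under which, if each turn takes the first remaining applicant on its list (and passes if there is none), exactly $A$ is taken.*

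*Proof.* Discard categories with $q_c=0$. Append $q_c$ dummies to the list of each $c$, appearing on no other list, and complete $A_c$ with the first $q_c-|A_c|$ of them. The hypothesis still holds. Under any roster the same real applicants are taken, because a turn takes a dummy exactly when it would otherwise pass. So assume that $|A_c|=q_c$ for all $c$.

Let $J_c$ be the longest initial segment of the list of $c$ that is contained in $A$. By hypothesis, $A_c\subseteq J_c$.

*Step 1: Finding the shifts.* Let $\mathcal F$ be the polytope of nonnegative arrays $(f_{ci})_{c,\ i\in J_c}$ with
$$\sum_cf_{ci}=1\quad(i\in A),\qquad\sum_{i\in J_c}f_{ci}=q_c\quad(\text{all }c).$$
The sets $A_c$ show that it is nonempty. Let $F_{ci}$ be the sum of $f_{ci'}$ over $i'=i$ and all $i'$ listed above $i$ by $c$.

Extend each $g_c$ to an increasing function on $\{0,\dots,q_c+1\}$. For $\xi\in[0,q_c]$, put
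$$\Gamma_c(\xi)=\big[g_c(\lceil \xi\rceil),\ g_c(\lfloor \xi\rfloor+1)\big].$$
The graph of $\Gamma_c$ is a closed staircase.

Let the costs $w=(w_{ci})$ range over the box with sides $[g_c(0),g_c(q_c+1)]$. The correspondence
$$(f,w)\ \mapsto\ \arg\min_{f'\in\mathcal F}w\cdot f'\ \times\ \prod_{c,i}\Gamma_c(F_{ci})$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(f,w)$. Since $f$ minimizes $w\cdot f$ on $\mathcal F$, linear programming duality gives numbers $x_c$ and $h_i$ such that
$$h_i\le x_c+w_{ci}\ \text{ for all }i\in J_c,\quad\text{with equality if }f_{ci}>0.\tag{2}$$
Give turn $u=(c,j)$ the time $\tau(u)=x_c+g_c(j)$.

*Step 2: Rounding.* Form a matrix whose rows are the turns and whose columns are the members of $A$. For $i\in J_c$, let the entry in row $(c,j)$ and column $i$ be the length of
$$(F_{ci}-f_{ci},\,F_{ci}]\cap(j-1,\,j].$$
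Let all other entries be zero. The matrix is doubly stochastic. By Birkhoff's theorem, some bijection $\nu$ from turns to $A$ uses only positive entries.

Let $u=(c,j)$ and $i=\nu(u)$. Then $f_{ci}>0$ and $\lceil F_{ci}\rceil\ge j$, so (2) gives $h_i\ge\tau(u)$.

If $c$ lists $i'$ above $i$, then $i'\in J_c$ and $F_{ci'}\le F_{ci}-f_{ci}<j$. Hence $\lfloor F_{ci'}\rfloor+1\le j$, and (2) gives $h_{i'}\le\tau(u)$.

Say that $u$ *envies* $u'$ if the category of $u$ lists $\nu(u')$ above $\nu(u)$. In that case the two inequalities give $\tau(u')\le h_{\nu(u')}\le\tau(u)$. Thus
$$u\text{ envies }u'\ \implies\ \tau(u')\le\tau(u).\tag{3}$$

*Step 3: Removing cycles.* By (3), all turns on a cycle of envy have the same time. Give each of them the applicant of the next turn on the cycle. Every applicant is then held at the same time as before, and every turn on the cycle moves up its list. So (3) still holds, and each turn of each category $c$ still holds a member of $J_c$. After finitely many such trades, no cycle remains.

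Order the turns by time, breaking ties so that envied turns precede those that envy them. In this order, every turn $u$ takes $\nu(u)$. Indeed, suppose that all earlier turns have done so. Then $\nu(u)$ is still available. Everyone listed above her lies in $A$, and is therefore held by an envied turn, which came earlier. So exactly $A$ is taken.

*Step 4: Breaking the ties by sliding.* Turns with the same time belong to different categories. Whenever turns of $c$ and $d$ have the same time and that of $c$ comes first, draw an arc $c\to d$ labeled by that time.

Suppose that these arcs contain a directed cycle, and take a shortest one, $c_1\to\dots\to c_\ell\to c_1$. Let $\tau_r$ label the arc leaving $c_r$, with indices modulo $\ell$. Consecutive labels differ: for $\ell=2$ by antisymmetry, and for $\ell\ge3$ because transitivity would otherwise give a shorter cycle.

Category $c_r$ has turns at both $\tau_{r-1}$ and $\tau_r$. Hence
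$$\tau_r-\tau_{r-1}=g_{c_r}(j_r)-g_{c_r}(j'_r)\quad\text{for some }j_r\ne j'_r.$$
These differences sum to zero, which contradicts genericity.

So there are numbers $\delta_c$ with $\delta_c<\delta_d$ on every arc $c\to d$. For small $\varepsilon>0$, the shifts $x+\varepsilon\delta$ produce no ties and give exactly the order of Step 3. ∎

## B. Proofs

### B.1. Proofs of Preliminary Results in Section 2

*Proof of Lemma 1.* Suppose that $t$ supports $\mu$, and that an applicant claims $p$ over what she holds. Then she does not clear $p$. So $t_p>0$, $p$ is full, and all its holders outscore her.

Conversely, let $\mu$ be lawful. Let $t_p$ be the essential infimum of the holders' scores if $p$ is full, and $0$ otherwise. Almost every holder of $p$ clears it. An applicant who claims $p$ over what she holds has score at most $t_p$, and equality occurs only on a null set. So almost nobody clears a position type that she claims over what she holds, and $t$ supports $\mu$. ∎

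*Proof of Lemma 2.* An applicant who claims $p$ over what she holds prefers every unit of $p$ to her assignment. By stability, each of these units is held by someone who outscores her. A misreport about institutions induces a misreport about units. It cannot yield a better unit, and so it cannot yield a better institution. The same argument applies to the $z$-lottery mechanism. ∎

### B.2. Proofs of Results in Sections 3.1 and 4

Let $m_T(t)$ be the mass of applicants with $B(\theta,t)=T$. It is continuous in $t$, since scores are atomless. It vanishes for nonempty $T\notin\mathcal K$.

**Lemma 5.** *In a rich and oversubscribed market, let $t,t'\in L$.*

1. *$m_T(t)>0$ for every edge $T$.*
2. *If $t_p<t'_p$, a positive mass of applicants has demand set $\{p\}$ at $t$ and an empty demand set at $t'$.*

*Proof.* The holders of $(s,c)$ have positive mass, and their scores lie in $[t_{s,c},t_{s,o})$. So $t_{s,c}<t_{s,o}$, and likewise for $t'$.

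For part 1, with $T=\{(s,c),(s,d)\}$, take the applicants local at $s$ with memberships $\{c,d\}$ and scores between $\max\{t_{s,c},t_{s,d}\}$ and $t_{s,o}$.

For part 2, with $p=(s,o)$, take those with no memberships and scores between $t_p$ and $t'_p$. With $p=(s,c)$, take those with memberships $\{c\}$ and scores between $t_p$ and $\min\{t'_p,t_{s,o}\}$. ∎

*Proof of Theorem 1.* For $\pi\in X$ and $t\in[0,1]^P$, split the applicants with demand set $T$ according to $\pi_T$. The resulting demand
$$D(\pi,t)=\sum_{T\in\mathcal K}m_T(t)\,\pi_T$$
is continuous. So the set $E=\{(\pi,t):D(\pi,t)=q\}$ is a compact subset of $X\times L$. I show that it is the graph of a bijection.

*Each $\pi$ has some $t$.* Map $t$ to $t+D(\pi,t)-q$, truncated coordinatewise to $[0,1]$. By Brouwer's theorem there is a fixed point. At that point, $D_p>q_p$ would force $t_p=1$ and hence $D_p=0$, which is impossible. Also, $D_p<q_p$ forces $t_p=0$. So the split is a matching supported by $t$. By Lemma 1 and oversubscription, $D(\pi,t)=q$.

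*Each $\pi$ has only one $t$.* Let $(\pi,t),(\pi,t')\in E$, and suppose that $U=\{p:t_p<t'_p\}$ is nonempty. Choose a lottery that induces $\pi$. Each realized order refines an applicant's claims into a strict ranking, and $D$ is the expected demand when everyone takes her best cleared position type.

Suppose that she takes $p\in U$ at $t'$. Then she also clears $p$ at $t$. Anything better that she clears at $t$ is not cleared at $t'$, so it lies in $U$. Hence she takes an element of $U$ at $t$ as well. By Lemma 5(2), a positive mass takes an element of $U$ at $t$ and nothing at $t'$. Total demand for $U$ is therefore strictly smaller at $t'$, although it equals $q(U)$ at both. So $U$ is empty, and by symmetry $t=t'$.

*Each $t\in L$ has exactly one $\pi$.* A matching supported by $t$ fills every position type and places applicants within their demand sets. Hence $q\in\sum_Tm_T(t)\Delta_T$. By Lemmas 5(1) and 3, exactly one $\pi\in X$ has $D(\pi,t)=q$.

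The two projections of $E$ are thus continuous bijections from a compact set, so $X$ is homeomorphic to $L$. Now apply Lemma 3 with $m$ equal to $1$ on edges and $0$ elsewhere. It shows that $\pi\mapsto z=\sum_{T\text{ an edge}}\pi_T$ is a homeomorphism from $X$ onto $Z(G)$. Composing defines $t(z)$. The $z$-lottery is any lottery that induces the corresponding $\pi$.

*Part 1.* The outcome is continuous in $t$, because it changes only for applicants with a score between an old cutoff and a new one. The map from $L$ to lawful outcomes is one-to-one by Lemma 5(2) and onto by Lemma 1. Since $L$ is compact, it is a homeomorphism.

*Part 2.* In any matching supported by $t=t(z)$,
$$q(U)\le\sum_{T:\,T\cap U\ne\emptyset}m_T(t),$$
with equality exactly when $U$ has precedence. So precedence depends only on $t$, and it can be checked in the matching given by $\pi$.

If $U$ has precedence there, Lemma 5(1) gives $\pi_T(U)=1$ for every edge $T$ that meets $U$. Conversely, suppose that this holds. Then with probability one the lottery puts the endpoint in $U$ first on every edge that leaves $U$. So the first element of any clique that meets $U$ lies in $U$, and $U$ has precedence.

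Finally, this condition on edges says that $z(U)$ equals the number of edges that meet $U$, which is its maximum over $Z(G)$.

*Part 3.* Given a linear order of $P$, choose the earlier endpoint of each edge and sum the corresponding unit vectors. The resulting point is the unique maximizer over $Z(G)$ of every linear function whose coefficients strictly decrease along the order. Every vertex maximizes some linear function with distinct coefficients, so these points are exactly the vertices.

Such a point maximizes $z(U)$ for every initial segment $U$ of its order. It is the only point that does so, since these sums determine $z$. Now apply part 2 and the quoted result on zonotopes.

*Part 4.* Let $t\ne t'$ in $L$. If $t\le t'$, then everyone admitted at $t'$ is admitted at $t$, and by Lemma 5(2) so is a further positive mass. This is impossible, since both fill all positions. By symmetry, $t'\le t$ is impossible too. So some cutoff rises and another falls, and Lemma 5(2) applies in both directions. ∎

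*Proof of Remark 1.* Lemma 1 and the preceding proof use only that claims are weak orders, that scores are atomless, that all positions are filled, and Lemma 5. Let $t\in L$. If $t_p=0$, everyone who finds $p$ acceptable is admitted, which exceeds total capacity. So $t_p>0$, $p$ is full, and hence $t_p<1$.

For Lemma 5(1), take applicants for whom the two endpoints of the edge are tied, and who clear these and nothing else. For Lemma 5(2), take applicants who find $p$ acceptable, whose score at $p$ lies in $(t_p,t'_p)$, and whose other scores lie below both cutoffs. Both sets have positive mass by full support. ∎

*Proof of Proposition 1.* For given $\succ$ and $\rho$, the scores with $B(\theta,t)=T$ form a disjoint union of boundedly many boxes. By the Glivenko–Cantelli theorem for boxes, the sample frequencies of demand sets converge almost surely to $m_T(t)$, uniformly in $t$. The same holds jointly with independently drawn orders.

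For large $N$ all capacities are positive, so a lawful matching is supported by its cutoffs $t^N$. Take any subsequence along which $t^N\to t$. Along a further subsequence, the fraction of applicants who have demand set $T$ and hold $p$ converges, for every $T$ and $p$. These limits split each mass $m_T(t)$ within $T$, respect capacities, and fill every $p$ with $t_p>0$. So $t\in L$.

Under the $z$-lottery mechanism, stability places each applicant in the first element of her demand set. The limiting split is then the one given by $\pi$, so $(\pi,t)\in E$ and $t=t(z)$. This proves the first claim.

Apply the first claim to a countable dense set of points $z$. Almost surely, a dense subset of $L$ consists of limits of lawful cutoffs, and all limit points of lawful cutoffs lie in $L$. By compactness, this gives convergence in Hausdorff distance. ∎

*Proof of Corollary 1.* Map $z$ to the point of $Z(G)$ nearest to $z+\alpha(t(z))$. By Brouwer's theorem there is a fixed point $z^*$. It maximizes $\alpha^*\cdot z$ over $Z(G)$, where $\alpha^*=\alpha(t(z^*))$.

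On $Z(G)$, the function $\alpha^*\cdot z$ is a constant plus a positive combination of the sums $z(U)$, where $U$ ranges over the proper upper level sets of $\alpha^*$. These sets are nested, so some vertex maximizes all the sums at once. Hence $z^*$ maximizes each of them. By Theorem 1(2), every upper level set has precedence in a matching supported by $t(z^*)$, which is the claim. ∎

### B.3. Proofs of Results in Sections 3.2 and 3.3

*Proof of Theorem 2.* Let $I_s$ be the set of applicants whom $\mu$ places at $s$ or who prefer $s$ to their assignment. Every member of $I_s$ who does not hold $(s,o)$ claims it. So the holders of $(s,o)$ are the $\min\{q_{s,o},|I_s|\}$ highest-scoring members of $I_s$.

Remove them. Let each category $c$ list its remaining members in $I_s$ by score, and let $A_c$ be the holders of $(s,c)$. Anyone on the list of $c$ who is not placed at $s$ claims $(s,c)$. Lawfulness therefore gives the hypothesis of Lemma 4. So there is a sliding roster with which $s$ selects from $I_s$ exactly the applicants whom $\mu$ places there.

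Doing this at every institution gives a matching $\mu'$ of applicants to units with the same outcome as $\mu$. It is stable. Indeed, if an applicant prefers a unit of $s$ to her assignment, then she belongs to $I_s$ and was still available when that unit was processed. So the unit took someone who outscores her.

The roster mechanism selects the applicant-optimal stable matching. It therefore admits the same applicants as $\mu'$ and makes each weakly better off.

With one institution or a common merit list, all units rank applicants by one order. The stable matching is then unique, since by induction down that order each applicant must hold her best remaining unit. Finally, the mechanism's matching is lawful. So if no lawful matching Pareto dominates $\mu$, the two outcomes coincide. ∎

*Proof of Theorem 3.* By (1), there are $M\le Q^{2n(k-1)}$ profiles of sliding rosters. Let $W_r$ be the value of the objective under profile $r$. By Lemma 2 and Theorem 2, in either case of the theorem,
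$$\max_{\mu\text{ lawful}}W(\mu)=\max_rW_r\quad\text{almost surely}.\tag{4}$$

I next show that changing one applicant's type changes $W_r$ by at most $b$. Compare both the old and the new market with the market in which that applicant, $i$, is deleted.

*Case 1.* Deleting $i$ leaves every other admitted applicant admitted, and fills no unit that was empty. So at most one other applicant becomes admitted. Changing the type of $i$ therefore alters her own record and the admission of at most two others. This gives $b=3$.

*Case 2.* The mechanism lets applicants take their best free unit in merit order. Compare the runs with and without $i$. I claim that at each stage the free units are the same, except that the run without $i$ may have one extra free unit $u$. This holds just after $i$ has chosen. Each later applicant either makes the same choice in both runs or takes $u$ in the run without $i$. In the latter event, her choice in the other run, if any, becomes the new extra unit. This proves the claim.

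Suppose that her institution differs between the runs. Then she takes $u$ in the run without $i$, and the run with $i$ has no free unit of the position type of $u$. After her choice, that position type is full in both runs. This can happen once for each position type, so deleting $i$ changes at most $|P|=n(k+1)$ other records. This gives $b=2n(k+1)+1$.

By Jensen's inequality and bounded differences, for every $\gamma>0$,
$$\mathbb E\max_r\,(W_r-\mathbb EW_r)\ \le\ \frac1\gamma\ln\sum_r\mathbb E\,e^{\gamma(W_r-\mathbb EW_r)}\ \le\ \frac{\ln M}{\gamma}+\frac{\gamma Nb^2}{8}.$$
The infimum over $\gamma$ is $b\sqrt{(N\ln M)/2}$, which is at most $b\sqrt{n(k-1)N\ln Q}$. Let $\varphi$ use the profile with the largest $\mathbb EW_r$. The theorem now follows from (4). ∎
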